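\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{Learning Coefficients in Item Response Theory\\ with Guessing and Slipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the learning coefficient and its multiplicity for the joint-parameter three-parameter logistic (3PL) model, a problem posed by Suzuki, Ikejiri, and Kurumadani. We obtain local formulas at every parameter value and global formulas for every realizable true distribution. Guessing parameters may vanish, in which case the answer depends on the exponent of their prior at zero and can undergo a phase transition. The local formulas apply more generally to any mixture of two-, three-, and four-parameter items, and they contain the known 2PL formulas as a special case. They are in closed form except on one stratum, where there are exactly five distinct abilities and all items of nonzero discrimination have four parameters. There the learning coefficient is given by an order of vanishing in one variable, and we prove that it need not be a multiple of $1/2$.
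\end{abstract}
\noindent\textbf{Keywords:} item response theory; three-parameter logistic model; four-parameter logistic model; learning coefficient; real log canonical threshold; sBIC.

\section{Introduction}
This paper computes the learning coefficients of logistic item response models whose items have unknown asymptotes.

Watanabe's singular learning theory \citep{Watanabe} shows that, for $n$ observations from a realizable distribution, the negative log marginal likelihood exceeds the negative log likelihood of the true distribution by
\[
\lambda\log n-(m-1)\log\log n+O_p(1).
\]
The numbers $\lambda$ and $m$ are the learning coefficient and its multiplicity. They are the inputs to the criterion sBIC \citep{DrtonPlummer}, and in a singular model they cannot be found by counting parameters. Exact values are available, for instance, for reduced-rank regression \citep{AoyagiWatanabe} and semiregular models \citep{Kurumadani}.

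In item response theory, Suzuki, Ikejiri, and Kurumadani \citep{SIK}, extending a calculation of Ikejiri, found the local and global values of $(\lambda,m)$ for the joint-parameter 2PL model, in which the abilities are unknown fixed parameters. They posed the same problem for the 3PL model. Suzuki \citep{Suzuki} then gave an upper bound on $\lambda$ for the multidimensional 2PL model with the abilities integrated out. The models in both papers have known asymptotes.

For the 3PL and 4PL models with fixed abilities, earlier work concerns identifiability. Maris and Bechger \citep{MarisBechger} discovered that the 3PL model has an additional indeterminacy when all discriminations are equal, and the question was pursued in \citep{SanMartin,Wu,Ogasawara}. A learning coefficient also depends on the rate at which the Kullback--Leibler divergence vanishes, including at points where identifiability fails.

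We consider $M\ge1$ items and $N\ge1$ respondents. The responses are independent, and respondent $i$ answers item $j$ correctly with probability
\[
p_{ij}=c_j+\frac{d_j-c_j}{1+\exp\{-a_j(\theta_i-b_j)\}},
\qquad a_j,b_j,\theta_i\in\mathbb R,\quad \theta_1=0.
\]
Each item has a prescribed \emph{type} $k_j$, its number of free parameters:
\[
k_j=2:\ c_j=0,\ d_j=1;\qquad
k_j=3:\ 0\le c_j<1,\ d_j=1;\qquad
k_j=4:\ 0<c_j<d_j<1.
\]
Let $\Theta$ be the resulting parameter space, and let $\Theta^\circ$ be the part on which $c_j>0$ for all items of type 3. We keep the asymptotic setting of \citep{SIK}: $M$ and $N$ are fixed, and $n$ counts independent response matrices. The true distribution $q$ is realizable, with probabilities $p_{ij}^*$ and odds $\omega_{ij}=p_{ij}^*/(1-p_{ij}^*)$. We write $p_j^*$ and $\omega_j$ for the corresponding columns.

Our first contribution is the answer to the question in \citep{SIK}. Suppose that all items have type 3 and that the parameter space is $\Theta^\circ$. Let $(p_{ij}^*)$ have $r$ distinct rows and $L$ nonconstant columns, and put $D=(\omega_{ij}-\omega_{1j})_{i,j}$. Then
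\begin{equation}\label{eq:3pl}
2\lambda=
\begin{cases}
M+\min\{M,N-1\},& r=1,\ \text{all } p_{ij}^*>1/2,\\
M+N-1,& r=1,\ \text{some } p_{ij}^*\le1/2,\\
2M+N-2,& r=2,\\
2M+L+N-3,& r=3,\ \text{or } r\ge4 \text{ and } \rank D=1,\\
2M+L+N-2,& r\ge4 \text{ and } \rank D\ge2.
\end{cases}
\end{equation}
The multiplicity is $2$ in the first case when $M=N-1$, and is $1$ otherwise.

We prove \eqref{eq:3pl} as part of formulas for arbitrary mixtures of the three types, which also include the local and global theorems of \citep{SIK}. We further treat the boundary $c_j=0$, where the true parameter lies when a 3PL model is fitted to 2PL data. The main tool is a normal form that attaches to each item a submanifold of the space of ability vectors and reduces the problem to the intersection of these submanifolds.

Section 2 constructs the normal form and classifies the intersections. Section 3 recalls the description of $(\lambda,m)$ by volumes and treats response probabilities that do not vary across respondents. Section 4 proves the remaining local formulas and the global formulas. Section 5 summarizes the results and states what remains open for four-parameter items.

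\section{Singular Structure of the Model with Unknown Asymptotes}
This section describes the Kullback--Leibler divergence $K$ from $q$ near a realizing point $P=(a^*,b^*,c^*,d^*,\theta^*)$. We first treat one item at a time and then combine the items.

We write $F\asymp G$ if each side is locally at most a constant multiple of the other. Since $0<p_{ij}^*<1$,
\[
K\asymp\sum_{j=1}^MK_j,\qquad K_j:=\sum_{i=1}^N(p_{ij}-p_{ij}^*)^2 .
\]
Put
\[
A:=\{j:a_j^*\ne0\},\qquad L:=\#A,\qquad r:=\#\{\theta_1^*,\dots,\theta_N^*\}.
\]
Items in $A$ are \emph{active}. We call $P$ \emph{flat} if $L=0$ or $r=1$, that is, if all columns $p_j^*$ are constant. Throughout this section $P$ is not flat.

The functions $K_j$ extend analytically across $c_j=0$, and we ignore the constraint $c_j\ge0$ until Section 3. When studying the active items we also let $\theta_1$ vary. This adds one coordinate on which they do not depend, the common translation of $\theta$ and $b$. Functions of vectors act componentwise, and submanifolds of $\mathbb R^N$ are germs at $\theta^*$.

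\subsection{A Normal Form for Each Item}

\begin{lemma}\label{lem:cheb}
Let $\kappa_1,\dots,\kappa_l$ be distinct nonzero reals. The vectors $\one,\theta^*,e^{\kappa_1\theta^*},\dots,e^{\kappa_l\theta^*}$ span a space of dimension $\min\{l+2,r\}$. If $\theta^*$ is omitted, the dimension is $\min\{l+1,r\}$.
\end{lemma}
\begin{proof}
This is the classical bound on the zeros of exponential sums. By Rolle's theorem and induction, a nontrivial combination of $l$ distinct real exponentials has at most $l-1$ real zeros. Differentiating once or twice shows that adding a constant allows at most $l$ zeros, and adding an affine function at most $l+1$.
\end{proof}

For $j\in A$, define the set of exponents
\[
E_j:=\emptyset\quad(k_j=2),\qquad E_j:=\{-a_j^*\}\quad(k_j=3),\qquad E_j:=\{-a_j^*,a_j^*\}\quad(k_j=4).
\]

\begin{prop}\label{prop:normal}
The parameters of an item $j\in A$ have analytic local coordinates $(\beta,s,(t_\kappa)_{\kappa\in E_j})$, equal to $(0,1,0)$ at $P$, in which
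\begin{equation}\label{eq:normal}
K_j\asymp\|\theta-\Psi_j\|^2,\qquad
\Psi_j:=\beta\one+s\Bigl\{\theta^*-\sum_{\kappa\in E_j}\frac1\kappa\log\bigl(1-t_\kappa e^{\kappa\theta^*}\bigr)\Bigr\}.
\end{equation}
If $k_j=3$ and $c_j^*=0$, the single coordinate $t$ is a positive constant times $c_j/(1-c_j)$.
\end{prop}
\begin{proof}
Omit the index $j$. The response curve with parameters $(a,b,c,d)$ takes the value $p_i^*$ at
\[
\Psi_i=b+\frac1a\log\frac{p_i^*-c}{d-p_i^*}.
\]
Its slope is locally bounded and bounded away from zero, so $|p_i-p_i^*|\asymp|\theta_i-\Psi_i|$. With $z_i=e^{a^*(\theta_i^*-b^*)}$,
\[
\frac{p_i^*-c}{d-p_i^*}=\frac{(d^*-c)z_i-(c-c^*)}{(d-c^*)-(d^*-d)z_i}.
\]
This gives \eqref{eq:normal} with
\[
s=\frac{a^*}{a},\quad
\beta=b-sb^*+\frac1a\log\frac{d^*-c}{d-c^*},\quad
t_{-a^*}=e^{a^*b^*}\frac{c-c^*}{d^*-c},\quad
t_{a^*}=e^{-a^*b^*}\frac{d^*-d}{d-c^*}.
\]
The variable $t_\kappa$ belonging to a fixed asymptote is identically zero. The Jacobian of the other variables at $P$ is triangular with nonzero diagonal.
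\end{proof}

The map $\Psi_j$ takes values in the $r$-dimensional space
\[
W:=\{x\in\mathbb R^N:x_i=x_{i'}\text{ whenever }\theta_i^*=\theta_{i'}^*\}.
\]
The image of its differential at $P$ is
\[
V_j:=\spn\{\one,\ \theta^*,\ e^{\kappa\theta^*}\ (\kappa\in E_j)\},
\]
which has dimension $\min\{k_j,r\}$ by Lemma \ref{lem:cheb}. Thus $\Psi_j$ is an immersion if $k_j\le r$ and a submersion onto $W$ if $k_j\ge r$. Its image is therefore a manifold $Y_j$ with tangent space $V_j$. Formula \eqref{eq:normal} shows that
\begin{equation}\label{eq:nested}
Y_0:=\spn\{\one,\theta^*\}\subset Y_j\subset W,\qquad
E_j\subset E_l\ \Longrightarrow\ Y_j\subset Y_l .
\end{equation}
Moreover, a map $x\mapsto\beta'\one+s'x$ close to the identity preserves $Y_j$ and changes only the coordinates $\beta$ and $s$.

\subsection{Intersections of the Item Manifolds}

The interaction between the active items is measured by
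\[
\Delta(\theta):=\sum_{j\in A}\dist(\theta,Y_j)^2 .
\]
We call $P$ \emph{exceptional} if $r=5$, all active items have type 4, and the numbers $|a_j^*|$, $j\in A$, are not all equal.

Suppose first that $P$ is not exceptional. Let $A':=\{j\in A:k_j<r\}$ and, if $A'\neq\emptyset$, let $j_0\in A'$ have the smallest type. Define
\begin{equation}\label{eq:delta}
\delta:=
\begin{cases}
r,&A'=\emptyset,\\
k_{j_0},&A'\ne\emptyset\text{ and }E_{j_0}\subset E_j\text{ for all }j\in A',\\
2,&\text{otherwise}.
\end{cases}
\end{equation}

Suppose next that $P$ is exceptional. Choose two respondents with different true abilities, and let $W_0\subset W$ be the three-dimensional affine space on which these two abilities keep their true values. We have local coordinates
\begin{equation}\label{eq:slice}
\theta=\beta\one+s\xi+\zeta,\qquad \xi\in W_0,\quad\zeta\in W^\perp .
\end{equation}
By the invariance noted above, $Y_j=\{\zeta=0,\ F_j(\xi)=0\}$ for an analytic function $F_j$ with nonzero gradient. Take $j_1,j_2\in A$ with $|a_{j_1}^*|\ne|a_{j_2}^*|$. Lemma \ref{lem:cheb} gives $V_{j_1}\ne V_{j_2}$, so the gradients of $F_{j_1}$ and $F_{j_2}$ are independent. Their common zeros in $W_0$ form a regular analytic curve $\Gamma(u)$ with $\Gamma(0)=\theta^*$. Define the \emph{contact order} $\nu$ and the number $\delta$ by
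\begin{equation}\label{eq:nu}
\nu:=\min_{j\in A}\ \operatorname{ord}_{u=0}F_j(\Gamma(u))\in\{1,2,\dots,\infty\},\qquad
\delta:=3-\frac1\nu .
\end{equation}
Theorem \ref{thm:local} will show that $\nu$ does not depend on the choices made.

\begin{theorem}\label{thm:structure}
If $P$ is not exceptional, then $Y:=\bigcap_{j\in A}Y_j$ is a manifold of dimension $\delta$ and $\Delta\asymp\dist(\theta,Y)^2$. If $P$ is exceptional, then in suitable analytic coordinates
\[
\Delta\asymp y_1^2+\dots+y_{N-3}^2+u^{2\nu},
\]
where the last term is absent for $\nu=\infty$.
\end{theorem}
\begin{proof}
Let $P$ be nonexceptional. It suffices to find a manifold $Y\subset\bigcap_jY_j$ of dimension $\delta$ whose tangent space is $\bigcap_jV_j$. Indeed, the inclusion gives $\Delta\le L\dist(\theta,Y)^2$. Conversely, among the defining functions of the $Y_j$ we can then select $N-\delta$ with independent differentials. Their zero set is a $\delta$-dimensional manifold containing $Y$, so it equals $Y$. Each selected function is $O(\sqrt\Delta)$, and hence so is $\dist(\theta,Y)$.

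Items outside $A'$ have $Y_j=W$. By \eqref{eq:nested}, we may take $Y=W$ in the first case of \eqref{eq:delta} and $Y=Y_{j_0}$ in the second. In the third case, $k_{j_0}\ge3$. Any two exponent sets are nested or disjoint, so some $j\in A'$ has $E_j\cap E_{j_0}=\emptyset$. By Lemma \ref{lem:cheb},
\[
\dim(V_{j_0}+V_j)=\min\{k_{j_0}+k_j-2,\ r\}.
\]
As $k_j<r$, we have $k_{j_0}+k_j-2\le r$ unless $k_{j_0}=k_j=4$ and $r=5$, which would make $P$ exceptional. Therefore $\dim(V_{j_0}\cap V_j)=2$, and we take $Y=Y_0$.

If $P$ is exceptional, \eqref{eq:slice} gives $\Delta\asymp\|\zeta\|^2+\sum_jF_j^2$, where $\zeta$ has $N-5$ components. Use $(F_{j_1},F_{j_2},u)$ as coordinates on $W_0$, with $u$ extending the parameter of $\Gamma$. Then $F_j=F_j(\Gamma(u))+O(|F_{j_1}|+|F_{j_2}|)$, so $\sum_jF_j^2\asymp F_{j_1}^2+F_{j_2}^2+u^{2\nu}$.
\end{proof}

For 3PL items with a common discrimination and $r\ge3$, the direction of $Y$ outside $Y_0$ is the indeterminacy of \citep{MarisBechger}. The next proposition gives information on the contact order.

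\begin{prop}\label{prop:nu}
At exceptional points the following statements hold.
\begin{enumerate}
\item[(1)] $\nu=1$ if and only if $\dim\bigcap_{j\in A}V_j=2$.
\item[(2)] $\nu=\infty$ if $|a_j^*|$, $j\in A$, takes only two values, or if the five ability values are symmetric about their median.
\item[(3)] For $M=3$, $N=5$, and $a^*=(1,2,3)$, there are abilities for which $\nu=2$.
\end{enumerate}
\end{prop}
The proof is in Appendix A.

\section{Learning Coefficients and the Flat Case}
We now fix the definitions and compute $(\lambda(P),m(P))$ at flat points. We work with volumes of sublevel sets, because this handles interior and boundary points together.

\subsection{Learning Coefficients as Volume Exponents}

Fix $\gamma>0$. The prior has the form $\varphi_0\prod_{j:k_j=3}c_j^{\gamma-1}$, as it does when the guessing parameters have beta priors. The case $\gamma=1$ is that of a prior that is positive and bounded at $c_j=0$. The local learning coefficient and multiplicity at $P$ are characterized by
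\begin{equation}\label{eq:volume}
\mathcal V(\eps):=\int_{U\cap\{K\le\eps^2\}}\ \prod_{j:k_j=3}c_j^{\gamma-1}
\ \asymp\ \eps^{2\lambda(P)}\Bigl(\log\frac1\eps\Bigr)^{m(P)-1}\qquad(\eps\to0)
\end{equation}
for all small neighborhoods $U$ of $P$ in $\Theta$. This is the standard volume form of the definition by resolution of singularities \citep[Chapters 4 and 7]{Watanabe}. All volumes below carry the weight in \eqref{eq:volume}.

It is enough to check \eqref{eq:volume} on a basis of neighborhoods. The exponents do not change under analytic changes of coordinates, or when $K$ or the weight is replaced by an equivalent function. Since $F+G\asymp\max\{F,G\}$, volumes multiply for sums in disjoint sets of variables; this is the additivity formula of \citep{Lin}. An unweighted coordinate entering as $y^{2\nu}$ contributes the factor $\eps^{1/\nu}$.

The global coefficient $\lambda$ is the least $\lambda(P)$ over the realizing points in the parameter space used, $\Theta$ or $\Theta^\circ$. The global multiplicity $m$ is the largest $m(P)$ among the minimizers. As in \citep{SIK}, we take $\varphi_0$ to be bounded, compactly supported, and positive and analytic near a point attaining $(\lambda,m)$.

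We shall use the following estimate. For fixed $c_0>0$ and $|y|,\eps\le c_0/2$,
\begin{equation}\label{eq:beta}
\int_0^{c_0}1_{\{|c-y|\le\eps\}}\,c^{\gamma-1}\,dc\le C\eps(\eps+|y|)^{\gamma-1},
\quad\text{with $\asymp$ in place of $\le$ if }y\ge0.
\end{equation}
For $y>2\eps$ this holds because $c\asymp y$ on the range of integration. For $|y|\le2\eps$ the range lies in $[0,3\eps]$, and it contains an interval of length $\eps$ if $y\ge0$. For $y<-\eps$ the range is empty.

Put $x_j:=p_{1j}-p_{1j}^*$. Since $\theta_1=0$, this depends only on the parameters of item $j$. Define
\[
S:=\#\{j:k_j=2,\ a_j^*=b_j^*=0\},\qquad
g:=\#\{j\notin A:c_j^*>0\}+\gamma\,\#\{j\notin A:k_j=3,\ c_j^*=0\}.
\]

\begin{lemma}\label{lem:inactive}
If the column $p_j^*$ is constant, then $K_j\asymp x_j^2+a_j^2\|\theta\|^2$. Moreover, uniformly for small $\eps$ and $\eps\le\rho\le1$, the set of inactive item parameters near $P$ satisfying $|x_j|\le\eps$ and $|a_j|\le\rho$ for all $j\notin A$ has volume of order
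\begin{equation}\label{eq:inactive}
\eps^{M-L}\rho^{\,g}\bigl\{1+\log(\rho/\eps)\bigr\}^S .
\end{equation}
\end{lemma}
\begin{proof}
For a constant column, $K_j\asymp x_j^2+\sum_i(p_{ij}-p_{1j})^2$. The mean value theorem gives $|p_{ij}-p_{1j}|\asymp|a_j\theta_i|$, which proves the first claim.

The volume is a product over the inactive items. Omitting the index, there are four cases.
\begin{enumerate}
\item[(i)] Type 2 with $b^*\ne0$. Here $|x|\asymp|a|$, and the factor is $\eps$.
\item[(ii)] Type 2 with $b^*=0$. Here $|x|\asymp|ab|$, and the factor is $\eps\{1+\log(\rho/\eps)\}$.
\item[(iii)] $c^*>0$. Since $\partial x/\partial c=1/2$ at $P$, we may use $x$ as a coordinate in place of $c$. The factor is $\eps\rho$.
\item[(iv)] Type 3 with $c^*=0$. Here $x=(c-y)/(1+e^{-ab})$ with $y=(1-e^{-ab})/2$, and $y$ has the sign and order of $ab$. Use a box whose $a$-side is small enough for \eqref{eq:beta} to apply. The factor is at most a constant times
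\[
\eps\iint_{|a|\le\rho}(\eps+|ab|)^{\gamma-1}\,da\,db,
\]
and at least a constant times the same expression restricted to $ab\ge0$. The integrand lies between $|ab|^{\gamma-1}$ and $(C\rho)^{\gamma-1}$. Both have integrals of order $\rho^\gamma$ over either region, so the factor is $\eps\rho^\gamma$.
\end{enumerate}
Multiplying the factors gives \eqref{eq:inactive}.
\end{proof}

\subsection{The Case in Which All Respondents Have the Same Response Probabilities}

\begin{theorem}\label{thm:flat}
Let $P\in\Theta$ be flat.
\begin{enumerate}
\item[(1)] If $L=0$ and $r\ge2$, then $\lambda(P)=(M+g)/2$ and $m(P)=1$.
\item[(2)] If $r=1$, and either $L\ge1$ or $N=1$, then $\lambda(P)=(M+N-1)/2$ and $m(P)=S+1$.
\item[(3)] If $r=1$, $L=0$, and $N\ge2$, then
\[
\lambda(P)=\frac{M+\min\{g,N-1\}}2,\qquad
m(P)=\begin{cases}1,&g<N-1,\\ S+2,&g=N-1,\\ S+1,&g>N-1.\end{cases}
\]
\end{enumerate}
\end{theorem}
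\begin{proof}
Lemma \ref{lem:inactive} gives $K\asymp\sum_jx_j^2+\|a\|^2\|\theta\|^2$. In case (1), $\|\theta\|\asymp1$, and we apply \eqref{eq:inactive} with $\rho=\eps$.

In case (2), $K\asymp\sum_jx_j^2+\|\theta\|^2$. For an active item, $x_j$ can replace $b_j$ as a coordinate. The active items and the abilities thus contribute $\eps^{L+N-1}$. The inactive items contribute \eqref{eq:inactive} with $\rho=1$.

In case (3), fix $\tau=\|\theta\|\le\tau_0<1$ and apply \eqref{eq:inactive} with $\rho=\min\{1,\eps/\tau\}$. Integration over $\theta\in\mathbb R^{N-1}$ in polar coordinates gives
\[
\mathcal V(\eps)\asymp\eps^{M+N-1}\Bigl(\log\frac1\eps\Bigr)^S
+\eps^{M+g}\int_\eps^{\tau_0}\tau^{N-2-g}\Bigl(\log\frac1\tau\Bigr)^Sd\tau .
\]
The integral has order $1$, $(\log\frac1\eps)^{S+1}$, or $\eps^{N-1-g}(\log\frac1\eps)^S$ according as $g$ is less than, equal to, or greater than $N-1$.
\end{proof}

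The term $\|a\|^2\|\theta\|^2$ is the singularity of rank-one regression \citep{AoyagiWatanabe}. In the 2PL model $g=0$, so only the first alternative in (3) occurs there.

\section{Formulas for General Response Probabilities}
We combine the normal form of Section 2 with the volume estimates of Section 3 to treat all remaining points. We then optimize over the realizing points.

\subsection{Local Formulas}

For a point $P$ that is not flat, put
\[
Q:=\sum_{j\in A}\min\{k_j,r\}+M-L+g+N,\qquad
B:=\{j\in A:k_j=3,\ c_j^*=0\},\qquad h:=\#B .
\]
If $h\ge1$, then $P$ is not exceptional and $\delta\in\{2,3\}$.

\begin{theorem}\label{thm:local}
Let $P\in\Theta$ be a point that is not flat, and let $\delta$ be given by \eqref{eq:delta} or \eqref{eq:nu}. Then
\[
\lambda(P)=\frac{Q-\delta+\chi}{2}.
\]
Here $\chi=0$ if $h=0$ or $r=2$. If $h\ge1$ and $r\ge3$, then
\begin{equation}\label{eq:chi}
\chi=
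\begin{cases}
h(\gamma-1),&\delta=2,\\
\min\{0,\ 1+h(\gamma-1)\},&\delta=3,\ \text{the }a_j^*\ (j\in B)\text{ have one sign},\\
1+h(\gamma-1),&\delta=3,\ \text{the }a_j^*\ (j\in B)\text{ have both signs}.
\end{cases}
\end{equation}
We have $m(P)=2$ in the second case of \eqref{eq:chi} when $h(1-\gamma)=1$, and $m(P)=1$ otherwise.
\end{theorem}
\begin{proof}
Since $\|\theta\|\asymp1$, Lemma \ref{lem:inactive} gives
\[
K\asymp\sum_{j\in A}K_j+\sum_{j\notin A}(x_j^2+a_j^2).
\]
The two sums involve disjoint variables, and the second contributes $\eps^{M-L+g}$. In the first sum we let $\theta_1$ vary, which changes the volume by a bounded factor.

For $j\in A$, let $X_j$ be the orthogonal projection of $\Psi_j-\theta$ onto $V_j$. The manifold $Y_j$ is a graph over $V_j$, so Proposition \ref{prop:normal} gives $K_j\asymp\|X_j\|^2+\dist(\theta,Y_j)^2$. Hence
\begin{equation}\label{eq:split}
\sum_{j\in A}K_j\asymp\sum_{j\in A}\|X_j\|^2+\Delta(\theta).
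\end{equation}
For fixed $\theta$, the map from the parameters of item $j$ to $X_j$ is a submersion. Its $\min\{k_j,r\}$ components can therefore replace that many coordinates of the item.

If $h=0$, the weight on the active parameters is of order one. By Theorem \ref{thm:structure}, $\Delta$ contributes $\eps^{N-\delta}$, whether or not $P$ is exceptional. Thus $\mathcal V(\eps)\asymp\eps^{Q-\delta}$. If $r=2$, then $X_j$ can replace $(\beta_j,s_j)$. The weighted coordinates $t_j$, $j\in B$, are then absent from \eqref{eq:split} and have integrable weights, so the result is the same.

Now let $h\ge1$ and $r\ge3$. Choose coordinates $(\eta,\zeta)$ for $\theta$ with $Y=\{\zeta=0\}$, so that $\Delta\asymp\|\zeta\|^2$. For $j\in B$, the map $\Psi_j$ is a local embedding whose image contains $Y$. Write the point $(\eta,0)$ as $\Psi_j(\hat\beta_j(\eta),\hat s_j(\eta),T_j(\eta))$. Then
\[
K_j+\|\zeta\|^2\asymp(\beta_j-\hat\beta_j)^2+(s_j-\hat s_j)^2+(t_j-T_j)^2+\|\zeta\|^2 .
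\]
Use the first two differences as coordinates. The previous count then changes only in that $h$ ordinary squares are replaced by
\[
G:=\sum_{j\in B}\{t_j-T_j(\eta)\}^2\quad\text{on }\{t_j\ge0\},\quad\text{with weight }\prod_{j\in B}t_j^{\gamma-1}.
\]
We must show that $\{G\le\eps^2\}$ has volume of order $\eps^{h+\chi}(\log\frac1\eps)^{m(P)-1}$.

If $\delta=2$, then $Y=Y_0$ and all $T_j$ vanish. The volume is of order $\eps^{h\gamma}$, as required.

If $\delta=3$, then $Y=Y_j$ for every $j\in B$. Fix $l\in B$ and let $\eta=(\beta,s,u)$ be the parameterization of $Y$ by $\Psi_l$. By affine invariance, $T_j$ depends only on $u$, and $T_j(0)=0$. Differentiating the two parameterizations with respect to $u$ gives
\[
T_j'(0)\,\frac{e^{-a_j^*\theta^*}}{a_j^*}-\frac{e^{-a_l^*\theta^*}}{a_l^*}\in\spn\{\one,\theta^*\}.
\]
Take the second divided difference at three distinct abilities. It annihilates $\one$ and $\theta^*$, and it is positive on each exponential by strict convexity. Hence $T_j'(0)$ is nonzero and has the sign of $a_j^*a_l^*$. In the coordinates $y_j=T_j^{-1}(t_j)$,
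\[
G\asymp\sum_{j\in B}(y_j-u)^2\quad\text{on }\{a_j^*a_l^*y_j\ge0\},
\]
with weight of order $\prod_j|y_j|^{\gamma-1}$.

If both signs occur, then $G\asymp u^2+\sum_jy_j^2$ on this region, and the volume is of order $\eps^{1+h\gamma}$. If only one sign occurs, all $y_j$ are nonnegative. By \eqref{eq:beta}, the range $u<0$ contributes at most a constant times the range $0\le u\le\eps$, and the volume is of order
\[
\eps^h\int_0^{u_0}(\eps+u)^{h(\gamma-1)}\,du .
\]
This has order $\eps^h$, $\eps^h\log\frac1\eps$, or $\eps^{1+h\gamma}$ according as $1+h(\gamma-1)$ is positive, zero, or negative.
\end{proof}

\begin{remark}
Equivalent functions have Hessians of the same rank at a common zero. At a point of $\Theta^\circ$ that is not flat, the proof therefore shows that $2\lambda(P)$ is the rank of the Fisher information matrix, unless $P$ is exceptional with $2\le\nu<\infty$. In that case $2\lambda(P)$ exceeds the rank by $1/\nu$. At the point in Proposition \ref{prop:nu}(3), $Q=17$ and $\delta=5/2$, so
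\[
\lambda(P)=\frac{29}{4},
\]
although the abilities are distinct and the discriminations are distinct and positive.
\end{remark}

\subsection{Global Formulas}

We first express the local data in terms of $q$. Let $g_q$ count the items of type 3 or 4 whose column $p_j^*$ is constant, where an item of type 3 with $p_j^*=\frac12\one$ has weight $\gamma$ and every other such item has weight $1$. Let $H$ be the number of items of type 2 with $p_j^*=\frac12\one$.

\begin{theorem}\label{thm:global}
Let the item types be arbitrary.
\begin{enumerate}
\item[(1)] Suppose that all rows of $(p_{ij}^*)$ are equal, and let the parameter space be $\Theta^\circ$ or $\Theta$. Consider the condition
\begin{equation}\label{eq:Z}
p_{1j}^*=\tfrac12\ \text{ whenever }k_j=2,\qquad p_{1j}^*>\tfrac12\ \text{ whenever }k_j=3,
\end{equation}
with $\ge$ in place of $>$ on $\Theta$. If $N=1$ or \eqref{eq:Z} fails, then
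\[
\lambda=\frac{M+N-1}2,\qquad m=H+1.
\]
Otherwise $(\lambda,m)$ is the pair in Theorem \ref{thm:flat}(3) with $g=g_q$ and $S=H$.

\item[(2)] Suppose that the rows are not all equal. At every realizing point in $\Theta$, $r$ is the number of distinct rows, $A$ is the set of nonconstant columns, and $g=g_q$. For $j,l\in A'$ with $3\le k_j\le k_l$,
\begin{equation}\label{eq:test}
E_j\subset E_l\iff
\begin{cases}
\one,\ \omega_j,\ \omega_l\ \text{ are linearly dependent},&k_l=3,\\
\one,\ p_j^*,\ p_l^*,\ p_j^*p_l^*\ \text{ are linearly dependent},&k_l=4.
\end{cases}
\end{equation}
Thus $q$ determines $Q$ and whether its realizing points are exceptional. If they are not, $q$ also determines $\delta$, and on $\Theta^\circ$
\[
\lambda=\frac{Q-\delta}2,\qquad m=1.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Every realizing point is flat and has $S\le H$. Take $\theta^*=0$, and take $a_j^*=b_j^*=0$ for the items counted by $H$. Each remaining item can be realized with $a_j^*=1$, asymptotes on either side of $p_{1j}^*$, and a suitable $b_j^*$. This point has $S=H$.

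An inactive item has response probability $(c_j^*+d_j^*)/2$. Hence a realizing point with $L=0$ exists exactly when \eqref{eq:Z} holds. If $N=1$ or \eqref{eq:Z} fails, all realizing points fall under Theorem \ref{thm:flat}(2), and the point just constructed is optimal.

Otherwise there is a realizing point with $a^*=b^*=0$ and $\theta^*=0$. It has $S=H$ and $g=g_q$, and it gives the stated pair. Every realizing point with $L=0$ has $g=g_q$. By the three cases of Theorem \ref{thm:flat}, no other point has a smaller coefficient, or the same coefficient and a larger multiplicity.

(2) No realizing point is flat, and active response curves are strictly monotone. This identifies $r$ and $A$. An inactive item of type 3 has $c_j^*=2p_{1j}^*-1$, so $g=g_q$.

The odds of an active item of type 2 or 3 have the form
\begin{equation}\label{eq:odds}
\omega_j=\alpha_j\one+C_je^{a_j^*\theta^*},\qquad
\alpha_j=\frac{c_j^*}{1-c_j^*},\quad C_j=\frac{e^{-a_j^*b_j^*}}{1-c_j^*}>0.
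\end{equation}
By Lemma \ref{lem:cheb}, the first dependence in \eqref{eq:test} holds exactly when $a_j^*=a_l^*$.

For the second, put $z_j=e^{a_j^*(\theta^*-b_j^*\one)}$, so that $p_j^*=(c_j^*+d_j^*z_j)/(1+z_j)$. Multiplication by $(1+z_j)(1+z_l)$ carries the span of the four vectors onto $\spn\{\one,z_j,z_l,z_jz_l\}$. By Lemma \ref{lem:cheb}, its dimension is less than four exactly when two of $0,a_j^*,a_l^*,a_j^*+a_l^*$ coincide, that is, when $|a_j^*|=|a_l^*|$. This proves \eqref{eq:test}.

On $\Theta^\circ$ we have $h=0$. In the nonexceptional case, Theorem \ref{thm:local} therefore gives the same pair at every realizing point.
\end{proof}

\begin{remark}
If all items have type 2, then $g_q=0$ and, in part (2), $Q=M+L+N$ and $\delta=2$. Theorem \ref{thm:global} then becomes \citep[Theorem 3]{SIK}.

If all items have type 3 and the space is $\Theta^\circ$, part (1) has $H=0$, and $g_q=M$ under \eqref{eq:Z}. In part (2), $Q=2M+N$ and $\delta=2$ for $r=2$. For $r\ge3$ we have $Q=2M+L+N$, and $\delta=3$ exactly when $r=3$ or $\rank D=1$. This proves \eqref{eq:3pl}.

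In the exceptional case, every realizing point has multiplicity one and coefficient $(Q-3+1/\nu)/2$. The global problem is then to maximize $\nu$ over these points.
\end{remark}

It remains to include the boundary in part (2). We do this for tests without items of type 4, for which $\delta\in\{2,3\}$. When $\delta=3$, the set $B$ can vary among the realizing points, and we need some more notation.

The nonconstant columns order the distinct rows in the same way, up to reversal. Choose rows $i_0,i_1$ at the two ends of this order and a row $i_2$ strictly between them. Let $A_+$ and $A_-$ consist of the active items whose probabilities increase and decrease, respectively, from $i_0$ to $i_1$. Put
\[
u_j:=\frac{\log\omega_{i_2j}-\log\omega_{i_0j}}{\log\omega_{i_1j}-\log\omega_{i_0j}}\in(0,1),\qquad
u_+:=\max_{j\in A_+}u_j,\qquad u_-:=\min_{j\in A_-}u_j,
\]
with $u_+=0$ if $A_+=\emptyset$ and $u_-=1$ if $A_-=\emptyset$. Let $h_\pm:=\#\{j\in A_\pm:u_j=u_\pm\}$ and $h_*:=\max\{h_+,h_-\}$.

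\begin{theorem}\label{thm:boundary}
Suppose that no item has type 4 and that the rows of $(p_{ij}^*)$ are not all equal. If $r\ge3$ and $\delta=2$, then $h$ is the same at all realizing points. The global learning coefficient on $\Theta$ is
\[
\lambda=\frac{Q-\delta+\chi_q}{2},\qquad
\chi_q=
\begin{cases}
0,&r=2,\\
h(\gamma-1),&r\ge3,\ \delta=2,\\
\min\{0,\ 1+h_*(\gamma-1)\},&\delta=3,\ u_+<u_-,\\
1+(h_++h_-)(\gamma-1),&\delta=3,\ u_+=u_-.
\end{cases}
\]
These cases are exhaustive. The multiplicity is $2$ in the third case when $h_*(1-\gamma)=1$, and is $1$ otherwise.
\end{theorem}
\begin{proof}
We use the following description of the realizing points, proved in Appendix B.
\begin{lemma}\label{lem:fiber}
Under these assumptions, let $r\ge3$. If $\delta=2$, then $q$ determines $c_j^*$ for all $j\in A$. If $\delta=3$, the sets $B$ that occur at realizing points are exactly
\[
\{j\in A:u_j=u\},\qquad 0<u<1,\quad u_+\le u\le u_- .
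\]
\end{lemma}
The first two cases now follow from Theorem \ref{thm:local}. Let $\delta=3$. Since $q$ is realizable, $u_+\le u_-$.

If $u_+=u_-$, both $A_+$ and $A_-$ are nonempty. Every realizing point then has $h=h_++h_-$, with both signs present in $B$, and the third case of \eqref{eq:chi} applies.

If $u_+<u_-$, the set $B$ is empty, or consists of $h_+$ items of $A_+$, or consists of $h_-$ items of $A_-$. Each of these possibilities occurs, and the discriminations in $B$ have one sign. The quantity $\min\{0,1+h(\gamma-1)\}$ is nonincreasing in $h$, so $h=h_*$ is optimal. If $h_*(1-\gamma)<1$, no point has multiplicity two. If $h_*(1-\gamma)>1$, no minimizing point does. If $h_*(1-\gamma)=1$, the points with $h=h_*$ do.
\end{proof}

\begin{example}[Fitting the 3PL model to 2PL data]
Let $q$ be a 2PL distribution with $M\ge2$ items, all of nonzero discrimination, and at least four distinct abilities. Its learning coefficient in the 2PL model is $(2M+N-2)/2$. In the 3PL model on $\Theta$, Theorem \ref{thm:boundary} gives
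\[
\lambda=\frac{2M+N-2}{2}+\frac12
\begin{cases}
\gamma M,&\text{if the discriminations are not all equal},\\
\min\{\gamma M,\ M-1\},&\text{if they are all equal}.
\end{cases}
\]
In the second case, which is that of Rasch data, there is a phase transition at $\gamma=1-1/M$, where $m=2$. Comparable transitions are known for Dirichlet priors in mixture models \citep{WatanabeWatanabe}.
\end{example}

\section{Conclusion}

We have determined the local and global learning coefficients and multiplicities of the joint-parameter 3PL model, and of every test that mixes 2PL and 3PL items, with or without the boundary $c_j=0$. Unlike the 2PL formulas, they depend on whether there are two, three, or more distinct abilities, and on coincidences among the nonzero discriminations. On the boundary they also depend on the prior and on the signs of the discriminations. The local formulas on $\Theta$ and the global formulas on $\Theta^\circ$ extend to tests with 4PL items, in closed form outside the exceptional stratum.

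Three questions about 4PL items are not settled here. First, we do not know whether the contact order can take a finite value larger than two, and we have not expressed its largest value over the realizing points in terms of $q$. Second, we have not treated the boundary faces $c_j=0$, $d_j=1$, and $c_j=d_j$ of a 4PL item. Third, the global boundary formula of Theorem \ref{thm:boundary} is proved only for tests without such items.

\section*{Appendix A: Proof of Proposition \ref{prop:nu}}

\begin{proof}
(1) We have $V_{j_1}\cap V_{j_2}=\spn\{\one,\theta^*,\Gamma'(0)\}$, and $\nu=1$ exactly when $\Gamma'(0)\notin V_j$ for some $j\in A$.

(2) For an item of type 4, $Y_j$ depends only on $|a_j^*|$. If there are only two such values, every $Y_j$ contains $\Gamma$.

Suppose that the ability values are symmetric about $\mu$, and put $x=\theta^*-\mu\one$. Let $O\subset W$ be the three-dimensional space of vectors that are a constant plus an odd function of $x$. Setting $t_\kappa=te^{-\kappa\mu}$ in \eqref{eq:normal} gives
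\[
\Psi_j=(\beta+s\mu)\one+s\Bigl\{x+\frac1{a_j^*}\log\frac{1-te^{-a_j^*x}}{1-te^{a_j^*x}}\Bigr\}\in O .
\]
This is an immersion in $(\beta,s,t)$, so $Y_j$ contains a neighborhood of $\theta^*$ in $O$. Every $F_j$ thus vanishes on the line $O\cap W_0$, which must be $\Gamma$.

(3) After a translation, write the abilities as
\[
\theta=(-x,\ 0,\ R,\ 3R+y,\ 3R+y+z),\qquad x,z>0,
\]
where $R$ is a large constant. We take $W_0=\{\theta_2=0,\ \theta_3=R\}$, with coordinates $\xi=(y,x,z)$, and denote the true value by $\xi^*$.

We first construct the functions $F_j$. With $e_i=e^{a\theta_i}$ and $a>0$, consider the logarithms of two cross ratios,
\[
Z_1(a,\xi)=\log\frac{(e_3-e_1)(e_4-e_2)}{(e_2-e_1)(e_4-e_3)},\qquad
Z_2(a,\xi)=\log\frac{(e_4-e_2)(e_5-e_3)}{(e_3-e_2)(e_5-e_4)} .
\]
Let $\psi(t)=-\log(1-e^{-t})$. For $i<l$ we have $\log(e_l-e_i)=a\theta_l-\psi(a(\theta_l-\theta_i))$. As $R\to\infty$, it follows that $Z_1=aR+\psi(ax)+o(1)$ and $Z_2=a(2R+y)+\psi(az)+o(1)$. Hence
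\[
Z_1/R\to a,\qquad Z_2-2Z_1\to f_a(\xi):=ay-2\psi(ax)+\psi(az),
\]
with all derivatives, uniformly on compact subsets of $\{a,x,z>0\}$.

A response probability is a fractional linear function of $e^{a\theta_i}$, and such functions preserve cross ratios. Since $a_j^*=j$, every point $\xi$ of $Y_j\cap W_0$ satisfies
\[
Z_1(a,\xi)=Z_1(j,\xi^*),\qquad Z_2(a,\xi)=Z_2(j,\xi^*)
\]
for some $a$ near $j$. For large $R$, the first equation defines $a=\hat a_j(\xi)$, whose first and second derivatives at $\xi^*$ tend to zero. The function
\[
F_j(\xi):=(Z_2-2Z_1)(\hat a_j(\xi),\xi)-(Z_2-2Z_1)(j,\xi^*)
\]
vanishes on $Y_j\cap W_0$. Its first and second derivatives at $\xi^*$ converge to those of $f_j$, locally uniformly in $\xi^*$. In particular its gradient is nonzero, so it is a defining function.

Put $\ell=\log2$ and $\xi^0=(0,\ell,\ell)$. We have $\nabla f_j=j\,(1,-2\psi'(jx),\psi'(jz))$ and
\begin{equation}\label{eq:det}
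\det\bigl(1,\ -\psi'(j\ell),\ j\psi''(j\ell)\bigr)_{j=1,2,3}
=\det\begin{pmatrix}1&1&2\\1&1/3&8/9\\1&1/7&24/49\end{pmatrix}=\frac8{147}\ne0 .
\end{equation}
Along the line $(0,\ell,z)$, the determinant of the three gradients $\nabla f_j$ therefore has a simple zero at $z=\ell$. By the intermediate value theorem, there are true values $\xi_R^*\to\xi^0$ at which the three gradients $\nabla F_j$ are dependent. Since $\nabla F_1$ and $\nabla F_2$ are independent, $\nu\ge2$ at these points.

Suppose that $\nu\ge3$ along a sequence $R\to\infty$. Parameterize $\Gamma$ by arc length in the coordinates $\xi$, and put $v=\Gamma'(0)$ and $w=\Gamma''(0)$. Then $v\cdot w=0$ and
\[
\nabla F_j\cdot v=0,\qquad\nabla F_j\cdot w+\nabla^2F_j(v,v)=0\qquad(j=1,2,3).
\]
The vectors $\nabla f_1(\xi^0)$ and $\nabla f_2(\xi^0)$ are independent and orthogonal to $(0,1,2)$. After a choice of orientation, $v\to(0,1,2)/\sqrt5$. The equations for $j=1,2$, together with $v\cdot w=0$, then force $w$ to converge to some $(w_y,w_x,w_z)$. Passing to the limit and dividing by $j$ gives
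\[
w_y+(w_z-2w_x)\psi'(j\ell)+\tfrac25\,j\psi''(j\ell)=0\qquad(j=1,2,3),
\]
which contradicts \eqref{eq:det}. Hence $\nu=2$ at $\xi_R^*$ for all large $R$.
\end{proof}

\section*{Appendix B: Proof of Lemma \ref{lem:fiber}}

The first assertion is an identifiability statement of the kind established in \citep{Wu}. We include an argument that covers mixed types and discriminations of either sign.

\begin{proof}
Lemma \ref{lem:cheb} gives the following fact.
\begin{itemize}
\item[($*$)] If a vector $x$ has at least three distinct entries and $\alpha\one+Ce^{ax}=\alpha'\one+C'e^{a'x}$ with $a,a'\ne0$, then $\alpha=\alpha'$.
\end{itemize}

Let $\delta=2$, and compare two realizations of the form \eqref{eq:odds}, marking the second with primes. We claim that $\alpha_j=\alpha_j'$ for some $j\in A$. This is clear if an active item has type 2.

Otherwise $r\ge4$, and by \eqref{eq:test} two active items $j,l$ have different discriminations in both realizations. The points $(\omega_{ij},\omega_{il})$ have at least four distinct abscissas and lie on both curves
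\[
y=\alpha_l+C(x-\alpha_j)^\rho,\qquad y=\alpha_l'+C'(x-\alpha_j')^{\rho'},\qquad x>\max\{\alpha_j,\alpha_j'\},
\]
where $C,C'>0$ and $\rho,\rho'\notin\{0,1\}$. By Rolle's theorem, the slopes agree at three points. Applying it again to the logarithms of their absolute values gives
\[
\frac{x-\alpha_j}{\rho-1}=\frac{x-\alpha_j'}{\rho'-1}
\]
at two points. These affine functions therefore coincide, and $\alpha_j=\alpha_j'$.

The vector $\log(\omega_j-\alpha_j\one)$ now determines the abilities up to an invertible affine map. Absorbing that map into the other parameters and applying ($*$) shows that $\alpha_l=\alpha_l'$ for every $l\in A$.

Let $\delta=3$. All active items have type 3, and either $r=3$ or their discriminations are equal. By \eqref{eq:odds}, numbers $0\le\alpha_j<\min_i\omega_{ij}$, $j\in A$, belong to a realizing point exactly when the vectors $\log(\omega_j-\alpha_j\one)$ are affine images of one another. The inactive items impose no condition on the abilities. For $-\infty<\alpha<\min_i\omega_{ij}$, define
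\[
U_j(\alpha):=\frac{\log(\omega_{i_2j}-\alpha)-\log(\omega_{i_0j}-\alpha)}{\log(\omega_{i_1j}-\alpha)-\log(\omega_{i_0j}-\alpha)}\in(0,1).
\]
If $U_j(\alpha)=u$, then $(\omega_{i_0j},\omega_{i_2j},\omega_{i_1j})=\alpha\one+Ce^{ax}$ with $x=(0,u,1)$ and $a\neq0$. By ($*$), $U_j$ is injective.

For a realization it is necessary that all $U_j(\alpha_j)$ have a common value $u$. If $r=3$, this is also sufficient. If the discriminations are equal, fix $l\in A$. Then $\omega_j=\mu_j\one+\sigma_j\omega_l$ with $\sigma_j>0$, so $U_j(\mu_j+\sigma_j\alpha_l)=U_l(\alpha_l)$. Injectivity turns the common-value condition into $\alpha_j=\mu_j+\sigma_j\alpha_l$. This gives $\omega_j-\alpha_j\one=\sigma_j(\omega_l-\alpha_l\one)$, so the condition is again sufficient.

Finally, $U_j$ is continuous and $U_j(0)=u_j$. As $\alpha\uparrow\min_i\omega_{ij}$, it tends to $1$ for $j\in A_+$ and to $0$ for $j\in A_-$. It therefore maps $[0,\min_i\omega_{ij})$ bijectively onto $[u_j,1)$ or $(0,u_j]$, respectively. The possible common values are thus the $u\in(0,1)$ with $u_+\le u\le u_-$. For such a value, $\alpha_j=0$ exactly when $u_j=u$.
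\end{proof}

\end{document}
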